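\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The inverse generalized Fisher transformation\\
has no closed form for $n\geq3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized Fisher transformation represents a non-singular $n\times n$ correlation matrix by the $d=n(n-1)/2$ below-diagonal elements of its logarithm. Its inverse is computed by iteration. We prove that for $n\geq3$ no finite formula can replace the iteration, on any open set, even if the formula may use algebraic functions, eigendecompositions, antiderivatives, solutions of linear ordinary differential equations, and arbitrary $C^{\infty}$ functions of up to $d-1$ variables. This holds for each correlation separately and for the log-determinant. The inverse is thus an explicit function that cannot be reduced to smooth functions of fewer variables, in the sense of Hilbert's thirteenth problem, although it satisfies algebraic differential equations. We also classify all linear models for the off-diagonal of the logarithm. If the model is walk-regular on each connected component, the inverse is a blockwise normalized matrix exponential. Otherwise it cannot be built from algebraic functions and solutions of linear total differential systems. The results concern exact, finite formulas; infinite series and definite integrals over auxiliary variables are not excluded.
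\end{abstract}

\section{Introduction}\label{sec:intro}

For a non-singular $n\times n$ correlation matrix $C$, let $\gamma(C)=\vecl(\log C)$ collect the $d=n(n-1)/2$ elements below the diagonal of its logarithm. \citet{AH2021} showed that this generalized Fisher transformation attains every $z\in\R^{d}$ exactly once. To recover $C$ one must find the diagonal $x^{\ast}(z)$ that completes $z$ to a symmetric matrix whose exponential has unit diagonal. For $n=2$ the resulting correlation is $\tanh z$, and equicorrelation matrices can also be recovered explicitly.

In general the inverse is found by iteration: the fixed point of \citet{AH2021}, Broyden's method in \citet{CFY2025}, or the safeguarded Newton method that \citet{AH2026} derive from a convex program with an explicit Hessian. The same equations arise in entropic covariance models \citep{Zwiernik2025} and in regularized semidefinite programming \citep{Lindsey2023}. The starting point of \citet{AH2026} is that no closed form is known, and to our knowledge it has not been determined whether one exists. A formula would remove an inner loop from every likelihood evaluation. A new special function of a few arguments would serve almost as well, since it could be tabulated once. The equation $e^{x}=ax+b$, for example, has no elementary solution, but all its instances reduce to Lambert's function of one variable.

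We show that neither possibility exists. Theorem~\ref{thm:main} states that, for $n\geq3$, no correlation in $\gamma^{-1}(z)$ is given on an open set by a finite formula. The same holds for the elements of $x^{\ast}(z)$, the eigenvalues, the log-determinant and the Gaussian log-likelihood. The formulas, defined in Section~\ref{sec:formulas}, may contain algebraic functions of any number of variables, eigendecompositions, and solutions of linear differential equations along a vector field. They may also contain solutions of nonlinear first-order algebraic differential systems in at most $n-2$ unknown functions, and arbitrary $C^{\infty}$ functions of at most $d-1$ variables. Neither $n-2$ nor $d-1$ can be increased.

Whether a given function can be composed from functions of fewer variables is the subject of the thirteenth problem of \citet{Hilbert1902}. With continuous functions it always can, on a compact cube \citep{Arnold1957,Kolmogorov1957}. With analytic or sufficiently differentiable functions it sometimes cannot, as is shown by counting and entropy arguments \citep{Vitushkin2004}. The classical explicit example is due to \citet{Ostrowski1920}: the function $\sum_{k\geq1}x^{k}/k^{y}$ is not composed of algebraic functions and analytic functions of one variable, because it satisfies no algebraic partial differential equation. That method does not apply to $\gamma^{-1}$, which satisfies a first-order algebraic system. We know of no earlier example of such a function that is proved to be irreducible to algebraic functions and smooth functions of fewer variables. Hilbert's question about algebraic functions is not addressed, since here they are available for free.

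Applications often restrict $z$ to a linear subspace, as in block, banded or Toeplitz specifications. Theorem~\ref{thm:class} determines every subspace on which the inverse has a closed form in the narrower, classical sense, built from algebraic functions and linear total differential systems. This happens exactly when the matrix with off-diagonal $z$ and zero diagonal is walk-regular \citep{GodsilMcKay1980}, meaning that each of its powers has constant diagonal, on each connected component of the model. The closed form is then a normalized exponential.

The proofs use the differential forms $\mathrm{d}\lambda-\mathrm{d}y/y$ of \citet{Ax1971}, as developed by \citet{Rosenlicht1976} and \citet{Kirby2009}. For a single transcendental equation, results on unsolvability by exponentials and integrals go back to Liouville; see \citet{Rosenlicht1969}, \citet{Bronstein2008} and \citet{Khovanskii2014}. Allowing nonlinear equations of lower order follows work on the Painlev\'e equations \citep{Nishioka1988,Umemura1988}, and linear equations in one of several derivations are studied by \citet{CassidySinger2007}. Two further ingredients are needed here. A function of $d-1$ variables is constant along some vector field, so a single lemma about linear equations controls all such functions. And the Hessian of \citet{AH2026} governs the algebraic relations that $x^{\ast}$ and $C$ can satisfy.

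\section{Finite formulas and differential fields}\label{sec:formulas}

Call a symmetric matrix \emph{hollow} if its diagonal is zero, and let $Z$ be the hollow matrix with $\vecl(Z)=z$. We write $\diag(\cdot)$ both for the diagonal of a matrix and for the diagonal matrix formed from a vector, $\circ$ for the Hadamard product, and $\one$ for a vector of ones. We use the following facts \citep[Theorems~1 and~2]{AH2026}. For every $z\in\R^{d}$ there is a unique $x=x^{\ast}(z)$ such that
\[
A=Z+\diag(x),\qquad C=e^{A}
\]
satisfy $\diag(C)=\one$. The map $x^{\ast}$ is real-analytic on $\R^{d}$, and the Hessian at the solution satisfies
\begin{equation}\label{eq:H}
H=\int_{0}^{1}C^{s}\circ C^{1-s}\,\mathrm{d}s\succ0,\qquad H\one=\one .
\end{equation}

A \emph{model} is a linear subspace $\Zs\subseteq\R^{d}$ of dimension $p\geq1$, with linear coordinates $t_1,\ldots,t_p$ and partial derivatives $\partial_1,\ldots,\partial_p$. The unrestricted model has $t=z$ and $p=d$.

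\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Finite formulas.} Let $U\subseteq\Zs$ be open and non-empty. Begin with a list that contains the real constants and $t_1,\ldots,t_p$. Finitely many times, append the components of a vector $h$ of real $C^{\infty}$ functions on $U$ that has one of the following properties.
\begin{enumerate}\itemsep1pt
\item $h$ solves a square polynomial system with listed coefficients, and the Jacobian of the system is non-singular at $h$.
\item $h$ is a partial derivative of a listed function, or $h$ solves a linear total differential system, $\partial_ah=R_ah$ for $a=1,\ldots,p$, whose matrices $R_a$ have listed elements.
\item $h=g(h_1,\ldots,h_r)$, where $h_1,\ldots,h_r$ are listed, $r\leq p-1$, and $g$ is any $C^{\infty}$ function on an open set containing their range.
\item $Dh=Rh$, where $D=\sum_a\xi_a\partial_a$ vanishes nowhere, and the $\xi_a$ and the elements of $R$ are listed.
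\item $h$ has at most $n-2$ components, and its first partial derivatives can be obtained from $h$ and the list by operation~1.
\end{enumerate}}}
\end{center}

A function is \emph{given by a finite formula} on $U$ if it occurs in such a list. It has a \emph{closed form} on $U$ if operations 1 and 2 suffice.

Operation~1 includes arithmetic and root extraction. It also yields the eigenvalues and spectral projections of a listed symmetric matrix wherever their multiplicities are constant, since an eigenvalue of multiplicity $m$ is a simple root of the $(m-1)$th derivative of the characteristic polynomial. Inhomogeneous equations are covered by giving $h$ a component equal to one. Operation~2 therefore includes exponentials, logarithms, antiderivatives of closed one-forms, and Bessel and hypergeometric functions away from their singular points. Operation~4 includes integration in a single coordinate, with any smooth function of the others as the constant of integration.

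We translate formulas into algebra by taking Taylor series. Call $t^{0}\in\Zs$ \emph{regular} if the number of distinct eigenvalues of $A$ at $t^{0}$ is maximal over $\Zs$. Regular points form an open set, which is dense by analyticity, and near each of them the distinct eigenvalues and their projections are analytic. Fix a regular base point $t^{0}$. Let $\F$ be the algebraic closure of the fraction field of $\CC[[t-t^{0}]]$, and identify analytic functions with their Taylor series. The $\partial_a$ extend uniquely to $\F$, and their common kernel is $\CC$. Let $K_0$ be the algebraic closure of $\CC(t)$ in $\F$. By a \emph{differential field} we mean an algebraically closed subfield of $\F$ that contains $K_0$ and is mapped into itself by every $\partial_a$.

For an algebraically closed subfield $K$, let $\Der_K$ be the $\F$-vector space of derivations of $\F$ that vanish on $K$. We use two standard facts about fields of characteristic zero. An element lies in $K$ if and only if every $\delta\in\Der_K$ annihilates it. More generally, for a finite vector $h$, the transcendence degree of $K(h)$ over $K$ is the dimension of $\{\delta h:\delta\in\Der_K\}$.

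Let $K$ be a differential field and $K'$ the smallest differential field containing $K$ and a finite vector $h$. The step $K\subseteq K'$ is
\begin{itemize}\itemsep1pt
\item \emph{linear} if $\partial_ah=R_ah$ for all $a$, with matrices $R_a$ over $K$;
\item \emph{directional along $D$} if $Dh=Rh$, where $R$ is a matrix over $K$ and $D=\sum_a\xi_a\partial_a$ with $0\neq\xi\in K^{p}$;
\item \emph{of low order} if $K'$ has transcendence degree at most $n-2$ over $K$.
\end{itemize}
A linear step is directional along every $\partial_a$.

\begin{lemma}\label{lem:tower}
Let $t^{0}\in U$. The Taylor series of the functions in a finite formula on $U$ lie in the last field of a tower $K_0\subseteq K_1\subseteq\cdots\subseteq K_s$ whose steps are directional or of low order. For a closed form, all steps can be taken to be linear.
\end{lemma}

\begin{proof}
Passing to Taylor series preserves sums, products and derivatives. Suppose that the series listed so far lie in a differential field $K$. In operation~1 the Jacobian determinant is non-zero in $\F$, so $\delta h=0$ for all $\delta\in\Der_K$, and $h$ is already in $K$. Operation~2 stays in $K$ or gives a linear step, and operation~4 gives a directional step. In operation~3, the $r<p$ linear equations $\sum_a\xi_a\partial_ah_i=0$ have a non-zero solution $\xi\in K^{p}$. The chain rule gives $Dh=0$, so the step is directional. In operation~5 the algebraic closure of $K(h)$ is a differential field, so the step is of low order.
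\end{proof}

\section{Logarithmic derivatives}\label{sec:log}

The first lemma is classical \citep{Ax1971,Rosenlicht1976}, and we include its short proof. For $c\in\CC^{r}$, choose a basis $(b_l)$ of the additive group generated by the elements of $c$. The $b_l$ are linearly independent over $\QQ$, and $c=\sum_lb_lm_l$ with integer vectors $m_l$. Writing $u^{m}=\prod_ku_k^{m_k}$, every derivation $\delta$ satisfies
\begin{equation}\label{eq:mono}
\sum_kc_k\frac{\delta u_k}{u_k}=\sum_lb_l\frac{\delta(u^{m_l})}{u^{m_l}} .
\end{equation}

\begin{lemma}\label{lem:res}
Let $\CC\subseteq K\subseteq F$ be algebraically closed fields, $v\in F$, $u_1,\ldots,u_r\in F\setminus\{0\}$ and $c\in\CC^{r}$. If $\delta v=\sum_kc_k\,\delta u_k/u_k$ for every derivation $\delta$ of $F$ that vanishes on $K$, then $v$ and all the monomials $u^{m_l}$ in \eqref{eq:mono} lie in $K$.
\end{lemma}

\begin{proof}
Put $\tilde u_l=u^{m_l}$ and suppose that one of $v,\tilde u_1,\tilde u_2,\ldots$, call it $f$, is not in $K$. Complete $f$ to a transcendence basis of $K(v,\tilde u)$ over $K$. Let $K^{+}$ be the algebraic closure of the field generated by $K$ and the other basis elements. Then $K^{+}(v,\tilde u)$ is the function field of a smooth projective curve over $K^{+}$. Its derivation $\mathrm{d}/\mathrm{d}f$ extends to $F$, so $\mathrm{d}v=\sum_lb_l\,\mathrm{d}\tilde u_l/\tilde u_l$ on the curve. Taking residues gives $\sum_lb_l\operatorname{ord}(\tilde u_l)=0$ at every point. By rational independence no $\tilde u_l$ has a zero or a pole, so all lie in $K^{+}$. Then $\mathrm{d}v=0$ and $v\in K^{+}$, which contradicts $f\notin K^{+}$.
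\end{proof}

One consequence is used repeatedly. For an analytic function $v$,
\begin{equation}\label{eq:alg}
v\in K_0\ \text{ and }\ e^{v}\in K_0\quad\Longrightarrow\quad v\text{ is constant}.
\end{equation}
Indeed, a derivation $\delta$ that vanishes on $\CC$ agrees on $K_0$ with $\sum_a(\delta t_a)\partial_a$. Hence $\delta v=\delta(e^{v})/e^{v}$, and Lemma~\ref{lem:res} applies with $K=\CC$.

The next lemma limits the ways in which a directional step can produce both a function and its exponential. It is related to a theorem of \citet{Singer1986}, that $y$ is algebraic when $y$ and $e^{\int y}$ both satisfy linear differential equations. Here the step may introduce new functions annihilated by $D$, which is what operation~3 requires.

\begin{lemma}\label{lem:sep}
Let $K\subseteq K'$ be directional along $D$. Suppose that $v\in K'$, $u_1,\ldots,u_r\in K'\setminus\{0\}$ and $c\in\CC^{r}$ satisfy $Dv=\sum_kc_k\,Du_k/u_k$. Then $Dv\in K$.
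\end{lemma}

\begin{proof}
Let $Dh=Rh$ define the step. For a multi-index $\beta$, the commutator $[\partial^{\beta},D]$ is a differential operator over $K$ of order at most $|\beta|$. The partial derivatives of $h$ up to any fixed order therefore satisfy a linear system along $D$ over $K$. After enlarging $h$, we may assume that $v$ and the $u_k$ lie in the algebraic closure $K_h$ of $K(h)$. From now on only the derivation $D$ of $K_h$ is used.

Adjoin a square matrix $\Xi$ of indeterminates and set $D\Xi=R\Xi$. Let $F$ be an algebraic closure of $K_h(\Xi)$, and $E\subseteq F$ the algebraic closure of $K(\Xi)$. Then $E\cap K_h=K$. Write $F^{D}$ and $E^{D}$ for the kernels of $D$ in $F$ and $E$; both are algebraically closed. The elements of $\Xi^{-1}h$ lie in $F^{D}$, and $F$ is algebraic over $E(\Xi^{-1}h)$. Thus $F$ has a transcendence basis $g_1,\ldots,g_m\in F^{D}$ over $E$. The derivations $\delta_i=\partial/\partial g_i$ span those that vanish on $E$. They commute with $D$, because $[D,\delta_i]$ vanishes on $E$ and on each $g_j$. Consequently
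\begin{equation}\label{eq:flat}
\delta_iv-\sum_kc_k\frac{\delta_iu_k}{u_k}\in F^{D},\qquad i=1,\ldots,m .
\end{equation}

Let $G$ be the group of automorphisms of $F$ that fix $F^{D}$ pointwise and map $E$ onto itself. We claim that its fixed field $F^{G}$ equals $F^{D}$. Elements of $F^{D}$ that are linearly dependent over $E$ are dependent over $E^{D}$: apply $D$ to a shortest relation with one coefficient equal to one. By this linear disjointness, every automorphism of $E$ over $E^{D}$ extends to the compositum $EF^{D}$ as the identity on $F^{D}$, and then to an element of $G$. The fixed field of $G$ in $E$ is therefore $E^{D}$. The shortest-relation argument, with $G$ in place of $D$, now shows that elements of $F^{G}$ that are dependent over $E$ are dependent over $E^{D}$. If $f\in F^{G}$, the monomials in $f,g_1,\ldots,g_m$ are dependent over $E$, hence over $E^{D}$. So $f$ is algebraic over $E^{D}(g_1,\ldots,g_m)$ and lies in $F^{D}$, as claimed.

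Each $\sigma\in G$ commutes with $\delta_i$, since $\sigma\delta_i\sigma^{-1}$ and $\delta_i$ agree on $E$ and on the $g_j$. Applying $\sigma$ to \eqref{eq:flat} and subtracting gives
\[
\delta_i(\sigma v-v)=\sum_kc_k\frac{\delta_i(\sigma u_k/u_k)}{\sigma u_k/u_k},\qquad i=1,\ldots,m .
\]
By Lemma~\ref{lem:res}, $\sigma v-v\in E$. Hence $\delta_iv$ is fixed by $G$ and lies in $F^{D}$. Then $\delta_iDv=D\delta_iv=0$ for all $i$, so $Dv\in E\cap K_h=K$.
\end{proof}

A scalar example shows how the lemma is used. Let $x(a,b,c)$ be a simple real root of
\[
e^{x}=x^{3}+ax^{2}+bx+c .
\]
It is not constant, so $x\notin K_0$ by \eqref{eq:alg}. Suppose that it first appears in a directional step $K\subseteq K'$. Then $e^{x}\in K'$ as well, and Lemma~\ref{lem:sep} gives $\alpha=Dx\in K$. Applying $D$ to the equation yields
\[
\alpha(x^{3}+ax^{2}+bx+c)=\alpha(3x^{2}+2ax+b)+(Da)x^{2}+(Db)x+Dc .
\]
As $x$ is transcendental over $K$, we may compare coefficients. This gives $\alpha=0$ and then $Da=Db=Dc=0$, contrary to $D\neq0$. So $x$ is not composed of algebraic functions and smooth functions of two variables. For $\gamma^{-1}$ there are $n$ coupled exponentials, and a formula might uncover them a few at a time. The Hessian will show that it cannot.

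\section{The Hessian and algebraic dependence}\label{sec:hessian}

Let $\lambda_1,\ldots,\lambda_q$ be the distinct eigenvalues of $A$ near $t^{0}$, with multiplicities $n_k$ and orthogonal projections $P_k$, and put $y_k=e^{\lambda_k}$. Define $L_{kl}=(y_k-y_l)/(\lambda_k-\lambda_l)$ for $k\neq l$ and $L_{kk}=y_k$, so that $H=\sum_{k,l}L_{kl}\,P_k\circ P_l$ by \eqref{eq:H}. Let $\Pi$ be the $n\times q$ matrix with columns $\diag(P_k)$, and set
\[
Y=\diag(y),\qquad N=\diag(n_1,\ldots,n_q),\qquad T=N^{-1}\Pi'H^{-1}\Pi Y .
\]
A derivation $\delta$ of $\F$ respects all algebraic identities, but it need not respect $y_k=e^{\lambda_k}$. We measure the discrepancy by
\[
\omega(\delta)=\delta\lambda-Y^{-1}\delta y\in\F^{q},
\]
and for a differential field $K$ we define the subspace
\[
W(K)=\{\omega(\delta):\delta\in\Der_K\}\subseteq\F^{q}.
\]
It shrinks as $K$ grows, and it is zero once $K$ contains $\lambda$ and $y$. If $D=\sum_a\xi_a\partial_a$ with $\xi\in K^{p}$, then $\omega(D)=0$. For $\delta\in\Der_K$, direct calculation gives
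\begin{equation}\label{eq:lie}
[D,\delta]\in\Der_K,\qquad
\omega([D,\delta])=D\,\omega(\delta)-\delta\,\omega(D)=D\,\omega(\delta).
\end{equation}

\begin{proposition}\label{prop:W}
In every model the following hold.
\begin{itemize}
\item[(i)] If $\delta\in\Der_{K_0}$ and $w=\omega(\delta)$, then
\[
\delta x=H^{-1}\Pi Yw,\qquad\delta\lambda=Tw,\qquad\delta y=Y(T-I)w .
\]
\item[(ii)] For every differential field $K$, the space $W(K)$ has a basis of vectors in $\CC^{q}$, and $TW(K)\subseteq W(K)$.
\item[(iii)] If $w\in\F^{q}$ and $\{T(I-T)\}^{s}w=0$ for some $s\geq1$, then $\zeta=H^{-1}\Pi Yw$ satisfies $(\zeta_i-\zeta_j)Z_{ij}=0$ for all $i,j$.
\item[(iv)] For $k\neq l$, the functions $\lambda_k-\lambda_l$ and $y_k/y_l$ are not both in $K_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\delta$ be any derivation. Applying it to $AP_k=\lambda_kP_k$ and $CP_k=y_kP_k$ gives $P_k(\delta A)P_k=(\delta\lambda_k)P_k$ and $P_k(\delta C)P_k=(\delta y_k)P_k$. Applying it to $AC=CA$ gives $P_k(\delta C)P_l=L_{kl}P_k(\delta A)P_l$ for $k\neq l$. Hence
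\begin{equation}\label{eq:dC}
\delta\lambda_k=\frac{\tr(P_k\,\delta A)}{n_k},\qquad
\delta C=\sum_{k,l}L_{kl}P_k(\delta A)P_l-\sum_ky_k\,\omega_k(\delta)P_k .
\end{equation}
For $\delta\in\Der_{K_0}$ we have $\delta A=\diag(\delta x)$. Since $\diag(\delta C)=0$, the diagonal of the second identity reads $H\delta x=\Pi Yw$. The first identity then gives $\delta\lambda=Tw$, and the definition of $\omega$ gives $\delta y$.

(ii) By \eqref{eq:lie}, each $\partial_a$ maps $W(K)$ into itself. If $w$ belongs to the reduced echelon basis of $W(K)$, then $\partial_aw$ is zero in all pivot positions, so $\partial_aw=0$. This basis is therefore constant, and the annihilator of $W(K)$ is also spanned by constant vectors. Let $c\in\CC^{q}$ be in the annihilator. Then $\delta(c'\lambda)=\sum_kc_k\,\delta y_k/y_k$ for all $\delta\in\Der_K$, so $c'\lambda\in K$ by Lemma~\ref{lem:res}. Thus $c'T\omega(\delta)=\delta(c'\lambda)=0$, which proves invariance.

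(iii) The kernel of a matrix with real-analytic elements is spanned by real meromorphic vectors, and the conclusion is linear in $w$. It therefore suffices to argue at a real point near $t^{0}$, with $w\in\R^{q}$. The matrix $T$ is self-adjoint for the inner product $\langle a,b\rangle=a'NYb$, so the hypothesis implies $T(I-T)w=0$. Put $V=\diag(\zeta)$. With Frobenius norms,
\[
\langle w,Tw\rangle=\zeta'H\zeta=\sum_{k,l}L_{kl}\|P_kVP_l\|^{2},
\]
while the Cauchy--Schwarz inequality gives
\[
\langle Tw,Tw\rangle=\sum_k\frac{y_k}{n_k}\{\tr(P_kV)\}^{2}\leq\sum_kL_{kk}\|P_kVP_k\|^{2}.
\]
The two left-hand sides are equal and all $L_{kl}$ are positive. Hence $P_kVP_l=0$ for $k\neq l$. So $V$ commutes with $A$, which is the assertion.

(iv) Otherwise $\lambda_k-\lambda_l$ is a constant $\kappa\neq0$, by \eqref{eq:alg}. The analytic function $\det(A\otimes I-I\otimes A-\kappa I)$ then vanishes near $t^{0}$, hence on all of $\Zs$. But at $z=0$ we have $A=0$, and the determinant is non-zero.
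\end{proof}

\section{The unrestricted inverse}\label{sec:full}

In this section $\Zs=\R^{d}$ and $n\geq3$. A tridiagonal correlation matrix with non-zero subdiagonal has simple eigenvalues, so $q=n$ and $N=I$. Put $w_0=Y^{-1}(y-\one)$.

\begin{lemma}\label{lem:rank}
\begin{itemize}
\item[(i)] The values of $y$ on any neighbourhood of the base point include a non-empty open subset of the hyperplane $\one'y=n$.
\item[(ii)] Over $\F$, the kernel of $\Pi$ is $\spn(y-\one)$, and the hollow matrices that commute with $A$ are the multiples of $C-I$.
\item[(iii)] Over $\F$, $\ker T=\spn(w_0)$, $(y-\one)'T=0$ and $\ker(T-I)=\spn(\one)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\gamma$ is a homeomorphism, $C$ ranges over an open set of correlation matrices. Choose one with simple eigenvalues and no zero element. The derivative of $y_k$ in a hollow direction $B$ is $\tr(P_kB)$. If $\sum_k\nu_k\tr(P_kB)=0$ for all hollow $B$, then $\sum_k\nu_kP_k$ is diagonal. It commutes with $C$, so it is scalar and $\nu\in\spn(\one)$. The derivative of $y$ thus has rank $n-1$.

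(ii) The map $\nu\mapsto\sum_k\nu_kP_k$ identifies $\ker\Pi$ with the hollow matrices that commute with $A$, or equivalently with $C-I$. It sends $y-\one$ to $C-I$. It remains to show that the hollow matrices commuting with a generic real hollow matrix $B_0$ form a line. This is a Zariski-open condition on $B_0$, so one example of each size suffices. Size two is clear. Suppose that $B_0$ is an example. We may take it to be non-singular, which is also a generic condition because $\one\one'-I$ is non-singular. A matrix commuting with $B_0\oplus0$ is then block diagonal, so $B_0\oplus0$ is an example of the next size.

(iii) At real points $H\succ0$, so $T$ and $\Pi$ have the same rank, and the first two assertions follow from (ii). Next, $\Pi y=\one$, $H\one=\one$ and $\Pi'\one=\one$ give $T\one=\one$. Conversely, suppose that $Tw=w$. The off-diagonal elements of $Z$ are non-zero in $\F$, so $\zeta\in\spn(\one)$ by Proposition~\ref{prop:W}(iii). Hence $w=\Pi'\zeta\in\spn(\one)$.
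\end{proof}

Call a differential field $K$ \emph{free} if $W(K)=\F^{n}$. Suppose that $K$ is free and let $\delta$ range over $\Der_K$. By Proposition~\ref{prop:W}(i) and Lemma~\ref{lem:rank}, $\delta x$ then ranges over a space of dimension $n-1$, and
\begin{equation}\label{eq:dy}
\delta y\ \text{ ranges over all vectors whose elements sum to zero.}
\end{equation}
In particular, $K(x)$ and $K(y)$ both have transcendence degree $n-1$ over $K$. The next proposition shows that a field which is not free contains all the eigenvalues of $C$.

\begin{proposition}\label{prop:min}
If a differential field $K$ is not free, then $\lambda_k-\lambda_n\in K$ and $y_k\in K$ for all $k$. The field $K_0$ is free.
\end{proposition}

\begin{proof}
Let $K$ be not free. By Proposition~\ref{prop:W}(ii), some non-zero $c\in\CC^{n}$ annihilates $W(K)$. If $w_0$ were in $W(K)$, then $\sum_kc_k(1-1/y_k)=0$. By Lemma~\ref{lem:rank}(i) this would be an identity of rational functions on the hyperplane $\one'y=n$. That is impossible, because there is a pole along $y_k=0$ whenever $c_k\neq0$.

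Thus $T$ is injective on $W(K)$, and $W(K)=TW(K)$. Every $w\in W(K)$ therefore satisfies $(y-\one)'w=0$. For constant $w$ this forces $w\in\spn(\one)$, again by Lemma~\ref{lem:rank}(i). Since $W(K)$ has a constant basis, $W(K)\subseteq\spn(\one)$. This means that $\delta(\lambda_k-\lambda_n)=\delta(y_k/y_n)/(y_k/y_n)$ for all $\delta\in\Der_K$. By Lemma~\ref{lem:res}, $\lambda_k-\lambda_n$ and $y_k/y_n$ lie in $K$, and $\one'y=n$ then gives $y_k\in K$. For $K=K_0$ this is excluded by Proposition~\ref{prop:W}(iv).
\end{proof}

Since $K_0(x)$ has transcendence degree $n-1$ over $K_0$, the diagonal $x^{\ast}(z)$ satisfies an algebraic equation. We need to identify it. For indeterminates $X=(X_1,\ldots,X_n)'$, consider the map
\[
B\ \mapsto\ \{Z+\diag(X)\}B-B\{Z+\diag(X)\}
\]
from hollow to skew-symmetric matrices. Let $M(X)$ be its $d\times d$ matrix in the $\vecl$ coordinates, and put $\Phi(X)=\det M(X)$. The part of $M(X)$ that depends on $X$ is diagonal, with elements $X_i-X_j$. So $\Phi$ has degree $d$ in $X$, with leading form $\prod_{i>j}(X_i-X_j)$. The use of the adjugate below is a standard device for determinantal hypersurfaces \citep{Beauville2000}.

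\begin{proposition}\label{prop:phi}
Let $K$ be free. The polynomials in $K[X]$ that vanish at $x$ are the multiples of $\Phi$. Moreover, the $d$ elements of $\vecl(C)$ are linearly independent over $K$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rank}(ii), the kernel of $M(x)$ is spanned by $\vecl(C)$, so $\Phi(x)=0$. The polynomials that vanish at $x$ form a prime ideal of height one, which is generated by an irreducible factor of $\Phi$. We show that $\Phi$ is irreducible over $K_0$. As $K_0$ is algebraically closed, it then remains irreducible over $K$.

Let $\Phi_1$ be the generator for $K=K_0$. After scaling, its leading form is the product of $X_i-X_j$ over a non-empty set $\mathcal{S}$ of pairs $i>j$. The leading form of $\Phi$ is square-free, so no other irreducible factor of $\Phi$ has this leading form. Every conjugate of $\Phi_1$ over $\CC(z)$ therefore equals $\Phi_1$, and its coefficients are rational functions of $z$. After clearing denominators, the identity $\Phi_1\{x^{\ast}(z)\}=0$ extends to all of $\R^{d}$ by analyticity. By uniqueness, $x^{\ast}$ is equivariant under permutations of $\{1,\ldots,n\}$. Relabelling $z$ and $X$ in $\Phi_1$ thus gives a polynomial of the same degree that vanishes at $x$, and it must be proportional to $\Phi_1$. So $\mathcal{S}$, as a set of unordered pairs, is invariant under all permutations. It contains every pair, and $\Phi_1=\Phi$.

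Now let $\xi\in K^{d}$ satisfy $\xi'\vecl(C)=0$. The columns of $\adj M(x)$ lie in the kernel of $M(x)$, so $\xi'\adj M(x)=0$. The elements of $\xi'\adj M(X)$ are then multiples of $\Phi$ of degree at most $d-1$, so they vanish identically. Since $\adj M(X)$ is invertible over $K(X)$, we obtain $\xi=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $C=\gamma^{-1}(z)$. None of the following functions of $z$ is given by a finite formula on any non-empty open subset of $\R^{d}$: an off-diagonal element of $C$; the $k$th largest eigenvalue of $C$; an element of $x^{\ast}(z)$; and $\log\det C+\tr(C^{-1}S)$, for any fixed real matrix $S$. In particular, none of them is a finite composition of algebraic functions, in the sense of operation~1, and $C^{\infty}$ functions of fewer than $d$ variables.
\end{theorem}

\begin{proof}
Take a finite formula on an open set, a regular base point in that set, and the tower of Lemma~\ref{lem:tower}. We show that every field in the tower is free. This holds for $K_0$. Suppose that in some step $K\subseteq K'$ the field $K$ is free and $K'$ is not. By Proposition~\ref{prop:min}, $K'$ contains $y$ and all $\lambda_k-\lambda_n$. As $K(y)$ has transcendence degree $n-1$ over $K$, the step is not of low order. It is therefore directional along some $D$, with $Dz=\xi\in K^{d}\setminus\{0\}$. Lemma~\ref{lem:sep}, applied to $\lambda_k-\lambda_n$ and $y_k/y_n$, gives
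\begin{equation}\label{eq:Dgap}
D(\lambda_k-\lambda_n)\in K,\qquad k=1,\ldots,n .
\end{equation}

Choose $\delta\in\Der_K$ with $\omega(\delta)=w_0$, so that $\delta\lambda=Tw_0=0$. By \eqref{eq:lie} and Proposition~\ref{prop:W}(i),
\[
T(Dw_0)=[D,\delta]\lambda=-\delta D\lambda .
\]
The right-hand side lies in $\spn(\one)$ by \eqref{eq:Dgap}. Hence $Dw_0\in\spn(\one,w_0)$ by Lemma~\ref{lem:rank}(iii). Since $Dw_0=Y^{-1}D\lambda$, it follows that
\[
D\lambda=\alpha\one+\beta y\qquad\text{for some }\alpha,\beta\in\F .
\]
If $\beta\neq0$, then \eqref{eq:Dgap} puts $(y_1-y_n)/(y_2-y_n)$ in $K$; here we use $n\geq3$. But by \eqref{eq:dy}, some derivation in $\Der_K$ maps $y_1-y_n$ to one and $y_2-y_n$ to zero, and it does not annihilate this ratio. So $\beta=0$. Then $0=D(\one'y)=n\alpha$, and $D\lambda=0$. As $C-I$ is hollow, \eqref{eq:dC} gives
\[
0=\sum_k(y_k-1)D\lambda_k=\tr\{(C-I)DA\}=2\,\xi'\vecl(C).
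\]
This contradicts Proposition~\ref{prop:phi}. The last field $K_s$ is therefore free.

Choose $\delta_0,\delta_1\in\Der_{K_s}$ with $\omega(\delta_0)=\one$ and $\omega(\delta_1)=-w_0$. By Proposition~\ref{prop:W}(i) and \eqref{eq:dC},
\[
\delta_0x=\one,\quad\delta_0C=0,\qquad
\delta_1y=y-\one,\quad\delta_1C=C-I .
\]
The off-diagonal $C_{ij}$ and the $y_k-1$ are non-zero in $\F$, so $\delta_1$ shows that neither $C_{ij}$ nor $y_k$ lies in $K_s$. Since $\log\det C=\one'x$, the derivation $\delta_0$ maps $x_i$ to $1$ and $\log\det C+\tr(C^{-1}S)$ to $n$. These functions are not in $K_s$ either.
\end{proof}

The restrictions in the theorem are needed. For $n=2$ the inverse is $\tanh z$. Operation~3 with $d$ arguments would include the inverse itself, and with continuous $g$ it would reproduce the inverse on any cube \citep{Kolmogorov1957}.

Operation~5 with $n-1$ components would also suffice. To see this, let $\delta\in\Der_{K_0}$ satisfy $\delta y=0$. Then $\omega(\delta)\in\spn(\one)$ by Lemma~\ref{lem:rank}(iii), so $\delta$ annihilates every $A-\lambda_kI$. Hence $P_k$, $L_{kl}$, $H$ and $C$ are algebraic over $\CC(z,y)$. Taking $\delta=\partial_a$ in \eqref{eq:dC} gives
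\[
\partial_ax=-H^{-1}\diag\Big\{\sum_{k,l}L_{kl}P_k(\partial_aZ)P_l\Big\},\qquad
\partial_ay_k=y_k\tr(P_k\,\partial_aA).
\]
Thus $y_1,\ldots,y_{n-1}$ solve a first-order algebraic differential system, and $C$ is an algebraic function of them and $z$.

The polynomial $\Phi$ has a simpler expression.

\begin{corollary}\label{cor:relation}
For $n\geq3$, the logarithm $A$ of every non-singular correlation matrix satisfies
\[
\det\big[\one,\ \diag(A),\ \diag(A^{2}),\ \ldots,\ \diag(A^{n-1})\big]=0 .
\]
Every polynomial relation between $z$ and $x^{\ast}(z)$ is a multiple of this one in $\CC(z)[X]$.
\end{corollary}

\begin{proof}
Near the base point, the displayed matrix is the singular matrix $\Pi$ times the Vandermonde matrix of $\lambda$. The identity follows there, and everywhere by analyticity. With $X$ in place of $x$, the determinant has degree $d$ and the same leading form as $\Phi$. By Proposition~\ref{prop:phi} it equals $\Phi$, and it divides every other relation.
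\end{proof}

\section{Structured models}\label{sec:struct}

Theorem~\ref{thm:main} leaves room for formulas on subspaces. The \emph{graph} of a model $\Zs$ has vertices $1,\ldots,n$ and an edge $\{i,j\}$ whenever $Z_{ij}$ is not identically zero on $\Zs$. For a connected component $J$ of this graph, a subscript $J$ denotes the corresponding principal submatrix. The matrices $A$, $C$ and $P_k$ are block diagonal with respect to the components.

\begin{theorem}\label{thm:class}
For a linear subspace $\Zs\neq\{0\}$ of $\R^{d}$, the following are equivalent.
\begin{itemize}
\item[(i)] All elements of $\gamma^{-1}(z)$ have closed forms on some non-empty open subset of $\Zs$.
\item[(ii)] For every component $J$, every $z\in\Zs$ and every $k\geq1$, the matrix $Z_J^{k}$ has constant diagonal.
\item[(iii)] For every component $J$ and every $z\in\Zs$, $C_J=|J|\,e^{Z_J}/\tr(e^{Z_J})$.
\end{itemize}
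\end{theorem}

\begin{proof}
Under (ii), the blocks in (iii) form a correlation matrix whose logarithm has off-diagonal $z$, so (iii) follows by uniqueness. The expression in (iii) is a closed form on any small open set where the eigenvalues of the $Z_J$ have constant multiplicities, which gives (i). It remains to deduce (ii) from (i).

We first show that every linear step $K\subseteq K'$ satisfies
\begin{equation}\label{eq:step}
T(I-T)W(K)\subseteq W(K').
\end{equation}
Let $c\in\CC^{q}$ annihilate $W(K')$ and put $v=c'\lambda$. By Lemma~\ref{lem:res}, $v$ and the monomials $y^{m_l}$ of \eqref{eq:mono} lie in $K'$. Lemma~\ref{lem:sep}, applied to them with $D=\partial_a$, gives $\partial_av\in K$ for every $a$. Let $w=\omega(\delta)$, $\delta\in\Der_K$, be a constant vector. Then $c'Tw=\delta v$, and by \eqref{eq:lie},
\[
\partial_a(\delta v)=[\partial_a,\delta]v=c'T\,\partial_aw=0 .
\]
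The functional $w\mapsto c'Tw$ thus takes constant values on a constant basis of $W(K)$. So there is $\tilde c\in\CC^{q}$ with $c'Tw=\tilde c'w$ for all $w\in W(K)$. Equivalently,
\[
\delta\{(\tilde c-c)'\lambda\}=\sum_k\tilde c_k\frac{\delta y_k}{y_k}\qquad\text{for all }\delta\in\Der_K .
\]
By Lemma~\ref{lem:res} the left-hand side is zero. Hence $\tilde c'(T-I)w=0$ for all $w\in W(K)$, by Proposition~\ref{prop:W}(i). Since $(T-I)w\in W(K)$, we obtain $c'T(T-I)w=0$. Such vectors $c$ span the annihilator of $W(K')$, which proves \eqref{eq:step}.

Assume (i) and choose a regular base point in the open set. By Lemma~\ref{lem:tower}, a tower of linear steps contains the elements of $C$, and hence its eigenvalues $y$. One more linear step adjoins $\lambda$, so the last field has $W(K_s)=\{0\}$. By \eqref{eq:step}, $\{T(I-T)\}^{s}$ vanishes on $W(K_0)$. Parts (i) and (iii) of Proposition~\ref{prop:W} now give $\delta x_i=\delta x_j$ for every edge $\{i,j\}$ and every $\delta\in\Der_{K_0}$. Therefore $x_i-x_j\in K_0$ whenever $i$ and $j$ belong to the same component.

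Fix a component $J$ and $i\in J$, and consider only those $k$ with $(P_k)_J\neq0$. The matrix $A_J-x_iI$ has elements in $K_0$. Its eigenvalues $\mu_k=\lambda_k-x_i$ and the elements of its projections $(P_k)_J$ thus lie in $K_0$. For $j\in J$, the equation $C_{ii}=C_{jj}$ reads
\begin{equation}\label{eq:LW}
\sum_k\{(P_k)_{ii}-(P_k)_{jj}\}\,e^{\mu_k}=0 .
\end{equation}
The $e^{\mu_k}$ are linearly independent over $K_0$. Otherwise take a shortest relation $\sum_kf_k=0$, in which each $f_k$ is a non-zero $K_0$-multiple of $e^{\mu_k}$; it has at least two terms. We have $\partial_af_k=r_{ak}f_k$ with $r_{ak}\in K_0$, so $\sum_kr_{ak}f_k=0$. By minimality $r_{ak}$ does not depend on $k$. Then $f_k/f_l$ is constant and $y_k/y_l\in K_0$. As $\lambda_k-\lambda_l\in K_0$, this contradicts Proposition~\ref{prop:W}(iv).

All coefficients in \eqref{eq:LW} therefore vanish, and every $(P_k)_J$ has constant diagonal. The same is then true of $A_J$, so $Z_J=A_J-x_iI$, and every power of $Z_J$ has constant diagonal. These are polynomial identities in $z$ that hold near the base point, so they hold on $\Zs$.
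\end{proof}

By the Cayley--Hamilton theorem, condition (ii) need only be checked for $k<|J|$. The theorem applies in particular to each line $\{tz:t\in\R\}$. It also settles the structures in common use.

\begin{corollary}\label{cor:models}
The inverse has a closed form, on an open subset of the model, when $Z$ is restricted to have equal off-diagonal elements or to be circulant. For $n\geq3$ it has no closed form on any non-empty open subset of the following models:
\begin{itemize}
\item[(i)] free elements on the edges of a graph that has a vertex of degree at least two, which includes all banded models with bandwidth at least one;
\item[(ii)] Toeplitz models in which the first off-diagonal is a free parameter;
\item[(iii)] block models \citep{AH2024} with at least two blocks and free within-block and between-block parameters.
\end{itemize}
\end{corollary}

\begin{proof}
Powers of a circulant matrix are circulant, which gives the first assertion. For the others, we exhibit $Z$ in the model for which $\diag(Z^{2})$ is not constant on a component. In (i), some component has at least three vertices; set one of its edges to one and all other elements to zero. In (ii), the graph is connected, and the tridiagonal matrix with unit off-diagonal has $\diag(Z^{2})=(1,2,\ldots,2,1)'$. In (iii), the graph is complete. If all blocks have size one, (i) applies. Otherwise set one within-block parameter to one and all other parameters to zero.
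\end{proof}

\section{Discussion}\label{sec:discussion}

The iteration of \citet{AH2026} reaches machine precision in a small number of eigendecompositions. Theorem~\ref{thm:main} shows that for $n\geq3$ no fixed number of them gives the exact answer on an open set, whatever smooth functions of fewer than $d$ variables are applied in between. Theorem~\ref{thm:class} shows that, under linear restrictions, a classical closed form exists only in the case where one fixed-point step from $x=0$ is already exact. Both results rest on the properties \eqref{eq:H} of the Hessian that make Newton's method applicable. They concern exact representation and give no lower bound on the cost of approximation. Limits, infinite series and definite integrals over auxiliary variables lie outside the class of formulas considered.

Two questions remain open. First, the proof uses derivatives of all orders, whereas continuous functions suffice to represent the inverse. We do not know whether Theorem~\ref{thm:main} holds for compositions of $C^{1}$ functions. Second, a structured model without a closed form may still reduce to smooth functions of fewer than $p$ variables, as a direct sum of two unrestricted models does. The least number of variables needed for a given model, such as a block model, is not determined here.

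\end{document}
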